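# Where Adaptive Mixing Splits: Exact Convergence Thresholds for Softmax Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Softmax mixing with a retained input converges far beyond its Lipschitz certificate. We study the iteration $X\mapsto\alpha\mathcal P(X)X+(1-\alpha)A$ with sharpness $s$ on a ball of radius $R$. The known certificate for dot-product weights is $sR^2<(1-\alpha)/(2\alpha)$, and the true threshold was left open. For every $\alpha\ge3/4$ we determine it exactly, uniformly in the number of tokens and the dimension. It is the same for dot-product, Gaussian, and non-local-means weights. As $\alpha\to1$ it grows like $\frac12\log\frac1{1-\alpha}$, whereas the certified range shrinks to zero. For smaller $\alpha$ we determine the dot-product and Gaussian thresholds within absolute constants, with sharp asymptotics as $\alpha\to0$ in each fixed dimension. Under arbitrary masks, the factor $1-\alpha$ can be removed from the dot-product certificate. For general Lipschitz logits it can be replaced by its square root.

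## 1 Introduction

An average whose weights depend on its own output can have several equilibria. Such loops arise in regularization by denoising with non-local means (NLM) and in equilibrium attention (Romano et al., 2017; Bai et al., 2019). Each step mixes the current values with strength $\alpha$ and reinjects the input with strength $\beta=1-\alpha$.

Theorem 1 of Anonymous (2026) guarantees a unique limit when $\alpha RL_P<\beta$, where $L_P$ is a Lipschitz constant of the weights. That condition is sharp over all stochastic weight builders. For dot-product softmax it gives $2\alpha sR^2<\beta$, and its authors leave the thresholds of specific kernels open.

Our central result answers this question exactly for $\alpha\ge3/4$. *No configuration of any size or dimension loses global convergence before two antipodal tokens do.* At $\alpha=0.95$ the threshold is about 136 times the certified value. Three further theorems treat masks, general logits, and weak mixing. Together they improve the dot-product certificate at every $\alpha\in(0,1)$.

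**Relation to prior work.** Existing guarantees for input injection apply Banach's theorem to a global Lipschitz bound (Vuckovic et al., 2021; Pethick, 2026; Anonymous, 2026). Wang (2026) finds a sharp constant for a different system, a probability vector with affine logits. The two-token reduction to mean and contrast follows Anonymous (2026).

Our diameter estimate is the projective contraction of Birkhoff (1957), in the form given by Cohen & Fausti (2023). Peyré (2025, Remark 16.21) discusses it for mean shift without an input and notes that it does not compare two different clouds. We supply that comparison and show that the resulting boundary is attained.

State-dependent norms are standard in contraction analysis (Lohmiller & Slotine, 1998). Ours are in the spirit of uniqueness proofs for harmonic maps (Jäger & Kaul, 1979). The gain of a square root from variance accounting is familiar in discounted Markov decision processes (Azar et al., 2013).

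## 2 An exact threshold under strong mixing

For $X\in\mathbb R^{N\times d}$ with rows $x_i$, write $\|X\|=\max_i|x_i|$ and $B_R=\{\|X\|\le R\}$. Given anchors $A\in B_R$ and $0<\alpha<1$, we iterate

$$F(X)=\alpha\mathcal P(X)X+\beta A,\qquad \mathcal P(X)_{ij}=\frac{w_{ij}e^{\ell_{ij}(X)}}{\sum_kw_{ik}e^{\ell_{ik}(X)}}. \tag{1}$$

The logits $\ell_{ij}$ are $C^1$. The fixed *mask* $w$ is nonnegative with no zero row, and *unmasked* means $w\equiv1$. The ball $B_R$ is invariant. For $s>0$, the *bilinear* and *patch* kernels are

$$\ell_{ij}=\langle x_i,Mx_j\rangle\quad(\|M\|_{\rm op}\le s),\qquad\quad \ell_{ij}=-\frac s2\sum_pc_p\,|x_{p(i)}-x_{p(j)}|^2.$$

Here $p$ ranges over maps of the index set, such as pixel shifts, and the weights $c_p\ge0$ sum to one. The *dot-product* kernel has $M=sI$. The *Gaussian* kernel uses only $p=\mathrm{id}$.

The iteration *converges globally* if all orbits in $B_R$ converge geometrically to the same fixed point. Put $\tau=sR^2$ and

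$$h(\zeta)=\frac{\zeta\,(1-\alpha\tanh\zeta)^2}{\beta^2},\qquad \boxed{\tau_*(\alpha)=\min_{\zeta\ge1}h(\zeta).} \tag{2}$$

**Theorem 1 (Exact threshold).** *Let $3/4\le\alpha<1$.*

*(a) If $\tau<\tau_*(\alpha)$, then (1) converges globally for every unmasked bilinear or patch kernel, all $N$ and $d$, and all $A\in B_R$.*

*(b) If $\tau\ge\tau_*(\alpha)$, the unmasked dot-product and Gaussian kernels have at least two fixed points for some $A\in B_R$ with $N=2$, $d=1$. If $\tau>\tau_*(\alpha)$, the anchor can be chosen so that two are locally attracting.*

*(c) As $\alpha\to1$, $\tau_*(\alpha)=(\frac12+o(1))\log(1/\beta)$.*

We prove (a) and (b) here, and (c) in Appendix A.1. In all proofs we rescale to $R=1$, so that $s=\tau$.

**Three tools.** Let a dot denote differentiation at $X$ in a direction $U$, and set $V=DF(X)U$. With moments taken over $j\sim\mathcal P(X)_{i\cdot}$,

$$v_i=\alpha\big(\mathbb Eu_j+\operatorname{Cov}(x_j,\dot\ell_{ij})\big). \tag{3}$$

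Next, let $\Omega$ be compact, convex, and invariant, and let the norms $|\cdot|_X$ be uniformly equivalent to $\|\cdot\|$. Suppose that for some $q<1$,

$$|DF(X)U|_{F(X)}\le q\,|U|_X\qquad\text{for all }X\in\Omega\text{ and all }U. \tag{4}$$

By the chain rule, $F^t$ is $O(q^t)$-Lipschitz on $\Omega$. All orbits that enter $\Omega$ therefore converge geometrically to one fixed point.

Finally, for a list $f$ of scalars or vectors, let $r(f)=\frac12\max_{j,k}|f_j-f_k|$ and $\tilde f=f-\mathbb Ef$. Under any probability weights,

$$|\mathbb E\tilde f\tilde g|\le r(f)r(g),\qquad |\mathbb E\tilde f\tilde g\tilde k|\le r(f)r(g)r(k), \tag{5}$$

where $g,k$ are scalar and $f$ may be vector valued (Appendix A.1).

**Two tokens dominate the diameter.** Fix rows $i,k$ and put $g_j=\ell_{ij}-\ell_{kj}$. Up to a term independent of $j$, this equals

$$\langle x_i-x_k,Mx_j\rangle\qquad\text{or}\qquad\tau\sum_pc_p\langle x_{p(i)}-x_{p(k)},x_{p(j)}\rangle.$$

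In both cases

$$r(g)\le2\tau r(X)^2,\qquad r(\dot g)\le4\tau r(X)r(U). \tag{6}$$

If the log-ratio of two positive probability vectors takes values in an interval of length $\Delta$, half their $\ell^1$ distance is at most $\tanh(\Delta/4)$ (Cohen & Fausti, 2023, Theorem 5.1). Thus two rows of $\mathcal P(X)X$ differ by at most $2r(X)\tanh(\tau r(X)^2)$, and

$$r(F(X))\le f(r(X)),\qquad f(z):=\beta+\alpha z\tanh(\tau z^2). \tag{7}$$

For the dot-product and Gaussian kernels with $A=(1,-1)$, the state $(z,-z)$ maps exactly to $(f(z),-f(z))$.

**Every orbit enters a narrow set.** Evaluate $h$ at the point where $\alpha(1-\tanh\zeta)=\beta/5$. There $e^{2\zeta}=10\alpha/\beta-1\ge29$ and $h(\zeta)=\frac{36}{25}\zeta$. Since $\beta\log(10\alpha/\beta)$ increases for $\beta\in(0,1/4]$,

$$\beta\tau_*\le\tfrac{18}{25}\beta\log(10\alpha/\beta)\le0.18\log30<\tfrac{50}{81}. \tag{8}$$

For now assume only $\beta\tau\le50/81$, and define

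$$z_0=\tfrac65\beta\le\tfrac3{10},\qquad b=\tfrac{36}{25}\beta\tau\le\tfrac89,\qquad \mathcal C=\{X\in B_1:r(X)\le z_0\}.$$

Then $\tau z_0^2=\beta b<1$ and $\alpha\beta b\le\frac3{16}\cdot\frac89=\frac16$. It follows that $f(z_0)<\beta+z_0/6=z_0$. As $f$ is increasing, the convex set $\mathcal C$ is invariant.

Now let $\tau<\tau_*$. For $z>0$, the inequality $f(z)<z$ is equivalent to $h(\tau z^2)>\tau$. The derivative $h'$ has the sign of $1-\alpha\psi$, where

$$\psi(\zeta)=\tanh\zeta+2\zeta\operatorname{sech}^2\zeta,\qquad\psi'(\zeta)=(3-4\zeta\tanh\zeta)\operatorname{sech}^2\zeta.$$

The function $\psi$ first increases and then decreases, so $\{\alpha\psi>1\}$ is an interval. This interval contains $1$, because $\psi(1)>1.6$. Hence $h$ first increases and then decreases on $[0,1]$.

We know that $h(\tau z_0^2)>\tau$, and that $h\ge\tau_*>\tau$ on $[1,\infty)$. So $h>\tau$ on all of $[\tau z_0^2,\infty)$, and $z-f(z)$ has a positive minimum on $[z_0,1]$. By (7), every orbit enters $\mathcal C$ in a time bounded in terms of $\alpha$ and $\tau$.

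**Narrow clouds contract toward each other.** This step uses only $b\le8/9$. Let $X\in\mathcal C$. Bilinear logits satisfy $r(\dot\ell_{i\cdot})\le\tau(z_0\|U\|+r(U))$. Patch logits satisfy $|\dot\ell_{ij}|\le4\tau z_0r(U)\le\frac65\tau r(U)$. In both cases

$$z_0\,r(\dot\ell_{i\cdot})\le\beta b\|U\|+b\,r(U). \tag{9}$$

Equations (3) and (5) now give

$$\|V\|\le\alpha(1+\beta b)\|U\|+\alpha b\,r(U). \tag{10}$$

To compare rows $i$ and $k$, let $\mathbb E_\theta$ use the softmax weights of $\ell^\theta=(1-\theta)\ell_{k\cdot}+\theta\ell_{i\cdot}$. The corresponding rows of $\mathcal P(X)X$ differ by $\int_0^1\operatorname{Cov}_\theta(x,g)\,d\theta$. Differentiating this identity gives

$$v_i-v_k=\alpha\int_0^1\Big(\operatorname{Cov}_\theta(u,g)+\operatorname{Cov}_\theta(x,\dot g)+\mathbb E_\theta\big[\tilde x\,\tilde g\,(\dot\ell^\theta-\mathbb E_\theta\dot\ell^\theta)\big]\Big)d\theta.$$

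By (5), (6), and (9), the three terms have norms at most $2\beta b\,r(U)$, $4\beta b\,r(U)$, and $2\beta b(\beta b\|U\|+b\,r(U))$. Therefore

$$r(V)\le\alpha\beta^2b^2\|U\|+\alpha\beta b(3+b)\,r(U). \tag{11}$$

Use the norm $\|U\|_\star=\|U\|+2r(U)$. Combining (10) and (11),

$$\|V\|_\star\le\big[1-\beta+\beta\cdot\alpha b(1+2\beta b)\big]\|U\|+\alpha b\big[1+2\beta(3+b)\big]r(U).$$

For $\beta\le1/4$ we have

$$\begin{aligned}\alpha b(1+2\beta b)&\le\tfrac89(1-\beta)(1+\tfrac{16}9\beta)\le\tfrac{625}{648},\\ \alpha b[1+2\beta(3+b)]&\le\tfrac89(1-\beta)(1+\tfrac{70}9\beta)\le\tfrac{53}{27},\end{aligned}$$

with the maxima at $\beta=7/32$ and $\beta=1/4$. Hence

$$\|V\|_\star\le(1-\beta/30)\,\|U\|_\star. \tag{12}$$

This is (4) on $\mathcal C$, and (a) follows.

**A second equilibrium appears at the boundary.** Take $A=(1,-1)$. Every root $\zeta\ge1$ of $h(\zeta)=\tau$ gives a fixed point $(z,-z)$, with

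$$z=\sqrt{\zeta/\tau}=\frac{\beta}{1-\alpha\tanh\zeta}<1.$$

The next observation holds for every $\alpha\in(0,1)$.

**Lemma 1.** *If $\zeta_0\ge1$ and $\tau>h(\zeta_0)$, some root $\zeta>\zeta_0$ gives a fixed point whose Jacobian has spectral radius below one, for both the dot-product and Gaussian kernels.*

*Proof.* A root exists because $h\to\infty$, and $h'>0$ somewhere in $(\zeta_0,\zeta)$. Since $4\tanh1>3$, the function $\psi$ decreases on $[1,\infty)$. Thus $\alpha\psi(\zeta)<1$. This is the eigenvalue $f'(z)$ in direction $(1,-1)$.

By (3), the eigenvalue in direction $(1,1)$ is $\alpha$ for the Gaussian kernel and $\alpha(1+\zeta\operatorname{sech}^2\zeta)$ for the dot product. The latter is at most $\alpha\psi(\zeta)$, because $1-\tanh\zeta\le\zeta\operatorname{sech}^2\zeta$. ∎

Shrinking the anchors to $(a,-a)$ amounts to replacing $\tau$ by $\tau a^2$. By (8), it therefore suffices to prove (b) when $\tau\ge\tau_*$ and $\beta\tau\le50/81$.

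In that range, (12) gives a fixed point in $\mathcal C$. It has $r\le f(z_0)<z_0$, so it is locally attracting. A root $\zeta\ge1$ gives a second fixed point, which lies outside $\mathcal C$ because $\tau z_0^2<1$. If $\tau>\tau_*$, apply Lemma 1 at the minimizer in (2) to choose this second point attracting. This proves (b). ∎

**The size of the improvement.** The example extends to every $d$, and by duplication to every even $N$. It also occurs in NLM with any patch shape. On a periodic grid with even side lengths, a checkerboard with values $\pm z$ has squared patch distances $0$ and $4z^2$, so it evolves by the same map $f$. Thus $\tau_*$ is also the exact threshold for NLM with a full search window on such grids.

Table 1: **The threshold rises while the Lipschitz certificate falls.** Rounded bounds on $sR^2$ for the dot-product kernel.

| $\alpha$ | 0.75 | 0.85 | 0.95 | 0.99 |
|---|---|---|---|---|
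| Anonymous (2026): $\beta/(2\alpha)$ | 0.167 | 0.088 | 0.026 | 0.005 |
| Exact: $\tau_*(\alpha)$ | 2.42 | 2.85 | 3.59 | 4.55 |

**The response stays bounded up to the threshold.** Over general builders, the input response can diverge at the convergence boundary (Anonymous, 2026, Proposition 1). This does not happen here.

**Corollary 1 (Input response).** *Under Theorem 1(a), $\|X^*(A)-X^*(A')\|\le G\|A-A'\|$ for all $A,A'\in B_R$, where $G\le90$ and $G\le1+O(\beta\log(1/\beta))$.*

*Proof.* Both equilibria lie in $\mathcal C$. Let $U$ be their difference and let $\delta=\|A-A'\|$. Integrating (12) along the segment between them gives $\|U\|_\star\le(1-\beta/30)\|U\|_\star+3\beta\delta$. Hence $\|U\|_\star\le90\delta$.

In the same way, (11) gives $r(U)\le\beta\delta+O(\beta b\delta)$. Then (10) gives $\beta\|U\|\le\beta\delta+O(\beta b\delta)$. Finally, $b=O(\beta\log(1/\beta))$ by (8). ∎

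## 3 Stronger certificates survive arbitrary masks

A mask can prevent rows from overlapping, so (7) may fail. The spread of the values still helps. Changed weights affect a row only if its values have positive variance, and that variance keeps their average away from the boundary of the ball. We exploit this through the norm

$$|U|_X=\max_i\frac{|u_i|}{\sqrt{\varphi(x_i)}},$$

with a positive weight $\varphi$ that is larger in the interior. For a fixed row $i$, write $\bar x=\mathbb Ex_j$, $\bar u=\mathbb Eu_j$, and $\sigma^2=\mathbb E|x_j-\bar x|^2\le1$. By convexity,

$$|F(X)_i|^2\le\alpha|\bar x|^2+\beta. \tag{13}$$

**Theorem 2 (Pairwise kernels on any graph).** *Let $0<\alpha<1$. For all masks, all $N,d$, and all $A\in B_R$, iteration (1) converges globally with a bilinear kernel if $2\alpha\tau\le1$, and with the Gaussian kernel if $4\alpha\tau\le1$. For suitable masks and anchors, uniqueness fails for the dot-product and Gaussian kernels when $\alpha\tau>1$, and for the dot-product kernel when $2\alpha\tau>\beta^{-2}$.*

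The order $1/\alpha$ is therefore optimal throughout, and the bilinear constant is optimal as $\alpha\to0$.

*Proof.* The examples are in Appendix A.2. Take $c=1+\beta$ and $\varphi(x)=c-|x|^2$, and let $|U|_X\le1$. The points $y_j=(x_j,u_j)$ then lie in the ball of radius $\sqrt c$. Put $\rho^2=\mathbb E|y_j-\mathbb Ey_j|^2$ and $T=\sqrt{1-\alpha|\bar x|^2}$. By (13) and $c\alpha\le1$,

$$\varphi(F(X)_i)\ge T^2,\qquad|\bar u|^2+\rho^2\le c-|\bar x|^2\le cT^2.$$

Hold $y_i$ fixed and view $\dot\ell_{ij}$ as a function of $y_j$ on this ball. The bilinear expression $\langle u_i,Mx_j\rangle+\langle x_i,Mu_j\rangle$ is $\tau\sqrt c$-Lipschitz. The Gaussian expression $-\tau\langle x_j-x_i,u_j-u_i\rangle$ is $2\tau\sqrt c$-Lipschitz. Under either hypothesis, (3) and Cauchy–Schwarz give

$$|v_i|\le\alpha|\bar u|+\tfrac12\sqrt c\,\sigma\rho.$$

If $\alpha\le3/5$, use $\sigma\le1$ and Cauchy–Schwarz again:

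$$|v_i|^2\le(\alpha^2+c/4)\,cT^2=\big[1-\alpha(1-\tfrac94\alpha+\alpha^2)\big]T^2\le(1-\alpha/100)\,T^2.$$

If $\alpha>3/5$, use $\sigma\le\rho$ and $T\le1$, and maximize over $|\bar u|$:

$$|v_i|\le\alpha|\bar u|+\frac{\sqrt c}{2T}\big(cT^2-|\bar u|^2\big)\le\frac{\alpha^2+c^2}{2\sqrt c}\,T=\frac{1+\beta^2}{\sqrt{1+\beta}}\,T.$$

The last factor is below one because $2\beta+\beta^3<1$. In both cases (4) holds on $B_1$. ∎

**General logits gain a square root.** Windowed patch weights and adaptive bandwidths are not pairwise kernels. To include them, assume only that for every $X\in B_R$, every row $i$, and every $U$,

$$\operatorname{Var}(\dot\ell_{ij})\le L^2\|U\|^2. \tag{14}$$

Set $\kappa=RL$. Condition (14) holds whenever each logit is $L$-Lipschitz. Since $\sum_j|\dot{\mathcal P}_{ij}|=\mathbb E|\dot\ell_{ij}-\mathbb E\dot\ell_{ij}|$, it implies $L_P\le L$. The earlier certificate then reads $\alpha\kappa<\beta$.

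**Theorem 3 (Square-root certificate).** *Under (14), iteration (1) converges globally if $\alpha\kappa<\sqrt\beta$. If $\alpha\kappa>\sqrt{(1+\alpha)\beta}$, some smooth builder satisfying (14), with $N=2$ and $d=1$, has two locally attracting fixed points.*

The condition is thus sharp for this class within a factor $\sqrt{1+\alpha}$.

*Proof.* The example is in Appendix A.2. Choose $c>1$ with $q^2:=\alpha+\alpha^2\kappa^2c<1$, and take $\varphi(x)=\min\{\alpha c,\;c-|x|^2\}$. If $|U|_X\le1$, then $\|U\|^2\le\alpha c$ and $|\bar u|^2+\sigma^2\le c-|\bar x|^2$. Also $\varphi(F(X)_i)\ge\alpha(c-|\bar x|^2)$ by (13). Hence

$$|v_i|^2\le\alpha^2\big(|\bar u|+\kappa\sqrt{\alpha c}\,\sigma\big)^2\le\alpha^2(1+\alpha\kappa^2c)(c-|\bar x|^2)\le q^2\varphi(F(X)_i),$$

which is (4). ∎

## 4 Weak mixing separates the two kernels

Return to the unmasked dot-product and Gaussian kernels. For each, let $\tau_c(\alpha,d)$ be the infimum of those $\tau$ at which global convergence fails for some $N$ and some $A\in B_R$. Theorem 1 gives $\tau_c=\tau_*$ for both kernels when $\alpha\ge3/4$. For small $\alpha$ the two thresholds differ.

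**Theorem 4 (Remaining mixing strengths).** *For $0<\alpha\le3/4$ and every $d$,*

$$\frac1{2\alpha}\le\tau_c^{\rm dot}\le\frac2\alpha,\qquad\frac1{4\alpha}\le\tau_c^{\rm Gauss}\le\frac2\alpha.$$

*For each fixed $d$,*

$$\lim_{\alpha\to0}\alpha\,\tau_c^{\rm dot}(\alpha,d)=\frac23,\qquad\lim_{\alpha\to0}\alpha\,\tau_c^{\rm Gauss}(\alpha,d)=1.$$

**One undecided token sets each limit.** For the Gaussian kernel, that token lies midway between two large clusters. For the dot product, it chooses between itself and a large antipodal cluster, and moving its own key adds half again to the feedback.

To rule out stronger collective feedback, we show that appreciable weight on a distant token always points toward higher kernel density. A norm weighted by that density suppresses such links. Appendix A.3 gives the proof.

## 5 What each threshold guarantees

Table 2 collects the results.

Table 2: **More structure permits sharper weights.** Upper and lower bounds match within constants independent of $\alpha$ and $d$. The worst case is taken over $N$ and the anchors.

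| Builders | Parameter | Order of threshold | Source |
|---|---|---|---|
| Lipschitz stochastic weights | $RL_P$ | $\beta/\alpha$ | Anonymous (2026) |
| Logits satisfying (14) | $RL$ | $\sqrt\beta/\alpha$ | Theorem 3 |
| Dot-product or Gaussian, any mask | $sR^2$ | $1/\alpha$ | Theorem 2 |
| Dot-product or Gaussian, unmasked | $sR^2$ | $1/\alpha+\log(1/\beta)$ | Theorems 1 and 4 |

**Scope.** The thresholds are worst-case statements, and a particular input may converge beyond them. We do not determine the exact value of $\tau_c$ for $0<\alpha<3/4$. The cutoff $3/4$ comes from the estimates leading to (12). Some cutoff is necessary, since (2) stays bounded as $\alpha\to0$ while $\tau_c$ does not. The limits in Theorem 4 are uniform in $N$, but we have not proved them uniformly in $d$. Value projections and normalization layers lie outside (1).

## A Remaining proofs

### A.1 Moment bounds and growth of the threshold

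**Proof of (5).** Project $f$ onto a unit vector, then shift and scale so that $f,g,k$ take values in $[-1,1]$. The first bound is Cauchy–Schwarz.

For the second, Cauchy–Schwarz with weight $|\tilde f|$ reduces the claim to $\mathbb E|\tilde f|\tilde g^2\le1$. Let $\mu=\mathbb Ef$, $\nu=\mathbb Eg$, and $S=\sqrt{(1-\mu^2)(1-\nu^2)}$. Then $|\operatorname{Cov}(f,g)|\le S$. Pointwise, $|\tilde f|\le1-\mu f$ and $\tilde g^2\le1+\nu^2-2\nu g$. Taking the expectation of the product,

$$\mathbb E|\tilde f|\tilde g^2\le S^2+2\mu\nu\operatorname{Cov}(f,g)\le(S+|\mu\nu|)^2\le1.\qquad∎$$

**Proof of Theorem 1(c).** Fix $\varepsilon\in(0,1)$. The solution of $\alpha(1-\tanh\zeta)=\varepsilon\beta$ has $\zeta=\frac12\log(1/\beta)+O_\varepsilon(1)$ and $h(\zeta)=(1+\varepsilon)^2\zeta$. This gives the upper bound.

For the lower bound, note that $h(\zeta)\ge\zeta$ always. If $1\le\zeta\le\frac{1-\varepsilon}2\log(1/\beta)$, then also $h(\zeta)\ge\alpha^2e^{-4\zeta}/\beta^2\ge\alpha^2\beta^{-2\varepsilon}$, which eventually exceeds $\log(1/\beta)$. ∎

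### A.2 Examples for Theorems 2 and 3

**Failure when $\alpha\tau>1$.** Take anchors $1,-1,0$. Let the first two tokens attend only to themselves, so that they are fixed at $\pm1$. Let the third attend only to those two, with equal mask entries. For both kernels its state evolves by $y\mapsto\alpha\tanh(\tau y)$, which has three fixed points.

**Failure when $2\alpha\beta^2\tau>1$.** Use the dot-product kernel with $A=(1,-1)$, $w_{11}=w_{22}=1$, and $w_{12}=w_{21}=e^{2\tau\beta^2}$. States $(z,-z)$ evolve by

$$z\mapsto\beta+\alpha z\tanh\big(\tau(z^2-\beta^2)\big).$$

This map fixes $\beta$ with slope $2\alpha\beta^2\tau>1$, and its value at $1$ is below $1$. It therefore has another fixed point in $(\beta,1)$.

**Failure when $\alpha\kappa>\sqrt{1-\alpha^2}$.** Take $A=(1,-1)$, $\theta=\arccos\alpha$, and $0<\eta<\theta$. Write $X=(\eta y+z,\eta y-z)$ and define

$$\chi=\eta\tanh(\kappa y),\qquad\mathcal P_{12}=\sin^2\frac{\theta-\chi}2,\qquad\mathcal P_{21}=\sin^2\frac{\theta+\chi}2.$$

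Complete each row to sum to one and set $\ell=\log\mathcal P$. Each row has $\operatorname{Var}(\dot\ell_{ij})=\dot\chi^2\le\kappa^2\|U\|^2$, so (14) holds. The update is

$$y\mapsto\alpha y+\alpha z\sin\theta\,\frac{\sin\chi}\eta,\qquad z\mapsto\beta+\alpha^2z\cos\chi.$$

It extends smoothly to $\eta=0$. There the fixed points satisfy $z=1/(1+\alpha)$ and $y=K\tanh(\kappa y)$, with $K=\alpha/\sqrt{1-\alpha^2}$. Since $K\kappa>1$, there are two nonzero roots, both with $K\kappa\operatorname{sech}^2(\kappa y)<1$.

At these roots the Jacobian is triangular, with diagonal entries $\alpha+\beta K\kappa\operatorname{sech}^2(\kappa y)$ and $\alpha^2$. Both entries lie in $(0,1)$. By the implicit function theorem, the two fixed points persist and remain attracting for small $\eta>0$. They lie in $B_1$ because $1/(1+\alpha)<1$. ∎

### A.3 Proof of Theorem 4

The lower bounds $1/(2\alpha)$ and $1/(4\alpha)$ follow from Theorem 2. The examples below are scalar and embed in every dimension.

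**A token between two clusters.** Let $\tau>h(1/\alpha)$. Take $k$ anchors at $1$, $k$ anchors at $-1$, and one at $0$. States that are constant on these classes evolve by a map of three variables. This map is smooth in $1/k$, including at $1/k=0$.

At $1/k=0$, the two clusters follow the two-token iteration. Lemma 1 gives a stable fixed point $(z,-z)$ with $\tau z^2>1/\alpha$. With the clusters there, the last token follows $y\mapsto\alpha z\tanh(\tau zy)$. This map has slope above one at zero, so it has two nonzero fixed points with slopes below one. The full Jacobian is block triangular, and both fixed points persist for large $k$.

For both kernels we conclude that

$$\alpha\tau_c\le\alpha h(1/\alpha)=\Big(1+\frac\alpha\beta\big(1-\tanh(1/\alpha)\big)\Big)^2.$$

The right side increases with $\alpha$, is below $1.94$ at $\alpha=3/4$, and tends to $1$ as $\alpha\to0$.

**A token opposite one cluster.** For the dot product, fix $\lambda=\alpha\tau>2/3$ and let $\alpha\to0$. Take one anchor at $1$ and $k=\lceil e^{2\tau-3\lambda}\rceil$ anchors at $-1$. Write the two class states as $x=\beta+\alpha\mu$ and $y=-\beta+\alpha\nu$. The update preserves the square $(\mu,\nu)\in[-1,1]^2$.

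The log-odds of the single token's self-weight are

$$\tau x(x-y)-\log k=3\lambda\mu-\lambda(1+\nu)+o(1),$$

and the cluster's weight on that token tends to zero. The update therefore converges uniformly to

$$(\mu,\nu)\mapsto\Big(\tanh\frac{3\lambda\mu-\lambda(1+\nu)}2,\;-1\Big).$$

Since $3\lambda/2>1$, we can choose $\mu_0,\delta\in(0,1)$ with $\tanh((3\lambda\mu_0-\lambda\delta)/2)>\mu_0$. For small $\alpha$, the disjoint rectangles $[\mu_0,1]\times[-1,-1+\delta]$ and $[-1,-\mu_0]\times[-1,-1+\delta]$ are both invariant. Brouwer's theorem gives a fixed point in each. Thus $\limsup\alpha\tau_c^{\rm dot}\le2/3$.

**Distant links increase the density.** It remains to prove the matching lower limits. Fix $d$, and fix $\lambda_0<2/3$ for the dot product or $\lambda_0<1$ for the Gaussian kernel. By Theorem 2, we need only treat $\lambda=\alpha\tau\in[1/4,\lambda_0]$. In this range $\tau\to\infty$ as $\alpha\to0$.

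The map $F$ sends $B_1$ into the convex set $\Omega=\{X\in B_1:\|X-A\|\le2\alpha\}$. On $\Omega$, each logit is within $8\lambda\le8$ of its value at $A$. Hence $\mathcal P(X)\le e^{16}\mathcal P(A)$ entrywise.

Put $d_{ij}=|a_i-a_j|$. For both kernels,

$$\mathcal P(A)_{ij}=\omega_je^{-\tau d_{ij}^2/2-\tau\xi_i},\qquad e^{\tau\xi_i}:=\sum_j\omega_je^{-\tau d_{ij}^2/2},$$

where $\omega_j=e^{\tau|a_j|^2/2}$ for the dot product and $\omega_j=1$ for the Gaussian kernel. All distances are at most $2$, so $|\xi_i-\xi_j|\le2$.

Fix $\gamma\ge1$ and a row $i$. Call $j$ *exceptional* if $\xi_j<\xi_i+d_{ij}^2/2-\gamma^{-2}$. Partition the unit ball of $\mathbb R^d$ into $n(d,\gamma)$ cells of diameter at most $1/\gamma$.

Let $S$ be the set of exceptional indices whose anchors lie in one cell. If $S$ is nonempty, let $j\in S$ minimize $d_{ij}$. Then $e^{\tau\xi_j}\ge e^{-\tau/(2\gamma^2)}\sum_{k\in S}\omega_k$, and so

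$$\sum_{k\in S}\mathcal P(A)_{ik}\le\exp\Big(\tau\Big[\xi_j-\xi_i-\frac{d_{ij}^2}2+\frac1{2\gamma^2}\Big]\Big)\le e^{-\tau/(2\gamma^2)}.$$

The total exceptional weight under $\mathcal P(X)$ is at most $e^{16}n(d,\gamma)e^{-\tau/(2\gamma^2)}=o(1)$. Here and below, $o(1)$ refers to $\alpha\to0$ with $d,\gamma$ fixed, uniformly in $N,A,X,i$, and $\lambda$.

**A density-weighted norm contracts.** Use the norm $\max_je^{\gamma\xi_j}|u_j|$, and scale $U$ to have norm $e^{\gamma\xi_i}$. To obtain (4), we must show that $|v_i|\le q<1$.

With this scaling, $|u_i|\le1$ and $|u_j|\le e^{2\gamma}$ for all $j$. For nonexceptional $j$ we have $|u_j|\le e^{1/\gamma}e^{-\gamma d_{ij}^2/2}$. Since $|x_j-x_i|\le d_{ij}+4\alpha$ and $te^{-\gamma t^2/2}\le\gamma^{-1/2}$,

$$\mathbb E\,|x_j-x_i||u_j|\le e^{1/\gamma}\gamma^{-1/2}+o(1). \tag{15}$$

Equation (3) reads

$$v_i=\alpha\bar u+\lambda\operatorname{Cov}(x_j,\langle x_j,u_i\rangle)+\lambda\,\mathbb E[(x_j-\bar x)k_j],$$

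where $k_j=\langle x_i-x_j,u_j\rangle$ for the Gaussian kernel and $k_j=\langle x_i,u_j\rangle$ for the dot product. The first term is $o(1)$, and the second has norm at most $\lambda$. For the Gaussian kernel, (15) gives

$$|v_i|\le\lambda\big(1+2e^{1/\gamma}\gamma^{-1/2}\big)+o(1).$$

For the dot product, test the third term against a unit vector $\mathbf e$. Put $f_j=\langle\mathbf e,x_j-\bar x\rangle$, and choose the sign of $\mathbf e$ so that $f_i\ge0$. Then $|f_j|\le(f_j)_++|x_j-x_i|$. Moreover $\mathbb E(f_j)_+=\frac12\mathbb E|f_j|\le\frac12$. Using $|k_j|\le|u_j|$ and (15), we obtain

$$|v_i|\le\lambda\Big(1+e^{1/\gamma}\big(\tfrac12+\gamma^{-1/2}\big)\Big)+o(1).$$

In either case, choose $\gamma$ large and then $\alpha$ small. The bound is then uniformly below one for $\lambda\le\lambda_0$, so (4) holds on $\Omega$. Thus $\liminf\alpha\tau_c\ge\lambda_0$. Letting $\lambda_0$ increase to $2/3$ or $1$ completes the proof. ∎
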